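# How Nonlinear Must an Instantaneous Relay Be? The Gaussian 3-Way Relay Channel with Restricted Encoders

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Gaussian 3-user multi-way relay channel with circular message exchange and restricted (non-adaptive) encoders is considered for a relay that applies a scalar function with at most $L$ monotone pieces. We determine the capacity region to within an absolute constant for all powers, all noise variances and all $L$. It follows that no monotone function improves by more than a constant on Han-Kobayashi coding with amplify-and-forward relaying and a scheduled gain. On some channels, however, monotone functions achieve only about a third of the rates of the best instantaneous relay. For a family of reciprocal channels, we give the tradeoff between $L$ and the rates in closed form.

## I. INTRODUCTION

We ask how complicated the relay function has to be in the Gaussian 3-user multi-way relay channel (MWRC) with circular message exchange and instantaneous relaying. Matthiesen and Jorswieck [1] derived a Han-Kobayashi (HK) [2] inner bound for every fixed relay function and evaluated it for amplify-and-forward (AF). One of their reasons for studying instantaneous relays is simple analog hardware. An arbitrary scalar function, however, can be as intricate as a digital circuit. We therefore measure a function by its number $L$ of monotone pieces. Amplifiers, limiters, companders and ordinary quantizers have $L=1$, a polynomial has no more pieces than its degree, and a sawtooth has one piece per tooth.

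Non-monotone functions are known to help. Examples are the sawtooth mappings of [3], the mappings based on the absolute value in [4], and the modulo quantizers of [5]. For reciprocal channels and a relay that codes over long blocks, the capacity region is known to within a constant [6]. With a fixed linear relay, our channel becomes a cyclic interference channel. Constant-gap results for that channel are given in [7] for weak interference and in [8] for equal powers and unit gains. To our knowledge, the dependence of capacity on $L$ has not been studied, and no converse tailored to monotone functions was available.

We find the capacity region with restricted encoders to within a constant for every $L$. The main step is a converse that assigns a $3\times3$ table of conditional mutual informations to any code and any relay function. Up to a constant, the rates lie in the HK region of a relay that permutes binary digits as this table prescribes. Moreover, a function with $L$ pieces yields essentially a mixture of permutations that move only the $\log L$ most significant digits. The description of signals by digit levels comes from [9], and reordering levels at a relay appears in [10]. The converse uses interference entropies as in [11] and truncation estimates in the spirit of [12].

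Logarithms are binary, $\psi(x)=\frac12\log(1+x)$, and $O(1)$ denotes a quantity bounded by an absolute constant. We often use the maximum entropy bound for integer random variables,
$$H(W)\le \psi(\mathsf E W^2)+O(1). \tag{1}$$
To *lower* a collection of nonnegative numbers by $\delta$ is to replace each number $x$ by $(x-\delta)^+$. Any sum of these numbers then either vanishes or drops by at least $\delta$.

## II. SYSTEM MODEL

User $k\in\mathcal K=\{1,2,3\}$ sends a message $M_k$ of rate $R_k$ to user $q(k)=k+1$. The remaining user is $l(k)=k-1$, with indices modulo 3. The messages are independent and uniform. The channel is
$$Y_0=X_1+X_2+X_3+Z_0,\qquad X_0=f(Y_0),\qquad Y_k=X_0+Z_k,$$
with independent white noises $Z_k\sim\mathcal N(0,N_k)$ and expected average power constraints $P_k>0$, $k\in\mathcal K\cup\{0\}$. We normalize $N_0=1$. Except in Proposition 1, the encoders are *restricted*: $X_k^n$ is a function of $M_k$ alone. User $q(k)$ estimates $M_k$ from $(Y_{q(k)}^n,M_{q(k)})$. Achievability is defined as in [1].

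A function has *at most $L$ pieces* if $\mathbb R$ can be partitioned into at most $L$ intervals on each of which it is nondecreasing or nonincreasing. Continuity is not required. Let $\mathcal C(L)$ be the closure of the set of rates achievable with such functions, where $L=\infty$ admits all measurable functions. A region $\mathcal A$ *exceeds $\mathcal B$ by at most $c$* if lowering any point of $\mathcal A$ by $c$ gives a point of $\mathcal B$.

The uplink and downlink capacities for message $k$ are
$$a_k=\psi(P_k/N_0),\qquad b_k=\psi(P_0/N_{q(k)}).$$
Sort them as $a_{(1)}\ge a_{(2)}\ge a_{(3)}$ and $b_{(1)}\le b_{(2)}\le b_{(3)}$, breaking ties arbitrarily. Let $u(k)$ and $v(k)$ be the positions of $a_k$ and $b_k$ in these lists.

## III. MAIN RESULTS & PROOFS

A *table* is a nonnegative $3\times3$ matrix $w$. We write $w(S)$ for its mass on a set $S$ of cells and $|w|$ for its total mass. Informally, $w_{ij}$ counts the digits that the $i$ strongest transmitters can write and all but the $j-1$ weakest receivers can read. The cells available to the transmitter and the receiver of message $k$ are thus
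$$T_k=\{(i,j): i\ge u(k)\},\qquad E_k=\{(i,j): j\le v(k)\}.$$

For $\lambda\in[0,\infty]$, a *$\lambda$-table* is a table that satisfies
$$w(T_k)\le a_k,\qquad w(E_k)\le b_k,\qquad k\in\mathcal K, \tag{2}$$
and is a sum $w=s+r$ of two tables such that

1. $|s|\le\lambda$;
2. for some $p$, we have $s_{ij}=0$ for $i>p$ and $r_{ij}=0$ for $i<p$;
3. $r_{ij}\,r_{i'j'}=0$ whenever $i<i'$ and $j>j'$.

In words, at most $\lambda$ leading digits are placed freely, and the others keep their order. Let $\mathcal W(\lambda)$ be the convex hull of the $\lambda$-tables. For a table $w$, define
$$\begin{aligned}
A_k&=w\big(E_k\cap (T_k\setminus E_{q(k)})\big), & B_k&=w(E_k\cap T_k),\\
C_k&=w\big(E_k\cap((T_k\setminus E_{q(k)})\cup T_{l(k)})\big), & D_k&=w\big(E_k\cap(T_k\cup T_{l(k)})\big).
\end{aligned}\tag{3}$$
Let $\mathcal R(\lambda)$ be the set of triples with $R_k=R_k^c+R_k^p$ and $R_k^c,R_k^p\ge0$ such that, for some $w\in\mathcal W(\lambda)$ and all $k\in\mathcal K$,
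$$R_k^p\le A_k,\quad R_k\le B_k,\quad R_k^p+R_{l(k)}^c\le C_k,\quad R_k+R_{l(k)}^c\le D_k. \tag{4}$$
The $\lambda$-tables form a finite union of polytopes, so $\mathcal R(\lambda)$ is described by a linear program of fixed size.

**Theorem 1.** *There is an absolute constant $c$ such that, for all powers, all noise variances and all $L\in\{1,2,\dots,\infty\}$, each of the regions $\mathcal C(L)$ and $\mathcal R(\log L)$ exceeds the other by at most $c$. The converse remains valid if the relay follows any fixed schedule of functions with at most $L$ pieces each.*

**Corollary 1 (Amplify-and-forward).** *Consider HK coding with $X_0=\alpha Y_0$, where $\alpha$ takes at most ten values according to a fixed schedule. The region $\mathcal C(L)$ exceeds the rates of this scheme by at most $2\log L+O(1)$. In particular, the scheme is optimal among monotone relays to within a constant.*

Corollary 1 is proved in Section III-B.

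**Corollary 2 (Sufficiently many pieces).** *If $\log L\ge a_{(1)}-a_{(3)}$, then $\mathcal C(\infty)$ exceeds $\mathcal C(L)$ by at most $2c$.*

*Proof:* Let $w$ satisfy (2). Moving mass down a column decreases none of the quantities in (3). Move mass into row 3, first from row 2 and then from row 1, until row 3 has mass $a_{(3)}$ or the other rows are empty. This preserves (2). Take $r$ to be row 3 and $s$ to be the rest. Then $|s|\le a_{(1)}-a_{(3)}$, so $\mathcal R(\log L)=\mathcal R(\infty)$. ∎

The converse rests on two lemmas. Fix a code of length $n$. With $a_{(4)}=0$ and $F_0=V_0=0$, define for every channel use and $i,j\in\{1,2,3\}$
$$F_i=\big\lfloor 2^{-\lceil a_{(i+1)}\rceil}Y_0\big\rfloor,\qquad V_j=\big\lfloor 2^{\lceil b_{(j)}\rceil}X_0/\sqrt{P_0}\big\rfloor,\qquad G=Y_0-\lfloor Y_0\rfloor .$$
Then $F_{i-1}$ is a function of $F_i$, and $V_{j-1}$ is a function of $V_j$. Evaluate these variables at an independent uniform time $\Theta\in[1:n]$. The *table of the code* is
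$$w_{ij}=I(F_i;V_j\mid F_{i-1},V_{j-1},G,\Theta). \tag{5}$$
Since $(F_3,G,\Theta)$ determines $X_0$, the chain rule gives, for $j'\le j$,
$$H(V_j\mid V_{j'},F_i,G,\Theta)=\sum_{i'>i}\ \sum_{j'<m\le j}w_{i'm}. \tag{6}$$

**Lemma 1.** *Consider a sequence of codes with rates $(R_1,R_2,R_3)$, vanishing error probability and arbitrary instantaneous relay functions. For large $n$, the rates can be split so that (4) holds up to $O(1)$ with the table (5).*

*Proof:* We write $\lesssim$ for inequality up to $n\cdot O(1)$. Fix $k$ and abbreviate $q=q(k)$ and $l=l(k)$.

*Three estimates:* Let $i\ge1$. If $Y_0$ is replaced by the sum of the signals of the users with $u(\cdot)\le i$, then $F_i$ changes by an integer whose time-averaged second moment is $O(1)$. By (1) and concavity, the entropy of $F_i^n$ given the messages of these users is $\lesssim0$. Together with (6), this shows that for every $\mathcal U\subseteq\mathcal K$,
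$$H\big(V_j^n\mid V_{j'}^n,(M_\kappa)_{\kappa\notin\mathcal U},G^n\big)\lesssim n\,w\Big(\Big\{(i,m)\in\bigcup_{\kappa\in\mathcal U}T_\kappa:\ j'<m\le j\Big\}\Big). \tag{7}$$

Given the messages, the components of $G^n$ are independent, with densities at most $1+1/\sqrt{2\pi}<2$ on $[0,1)$. Hence $I(M_1,M_2,M_3;G^n)\le n$. It follows that $I(M_k;M_l\mid M_q,G^n)\le n$, so for every $W$,
$$I(M_k;W\mid M_q,G^n)\lesssim I(M_k;W\mid M_q,M_l,G^n). \tag{8}$$

Put $V=V_{v(k)}^n$. Its quantization step is $\delta=\sqrt{P_0}\,2^{-\lceil b_k\rceil}\le\sqrt{N_q}$. Therefore
$$I(M_k;Y_q^n\mid M_q,G^n,V)\le h(Y_q^n-\delta V)-h(Z_q^n)\le n/2,$$
and Fano's inequality gives
$$nR_k\lesssim I(M_k;G^n,V,Y_q^n\mid M_q)\lesssim I(M_k;V\mid M_q,G^n). \tag{9}$$

*Rate splitting:* For the rest of the proof, all information quantities are conditioned on $G^n$. For every $k$, define
$$n\sigma_k=H(V_{v(q)}^n\mid M_q,M_l).$$
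Shifting the index gives $n\sigma_l=H(V\mid M_k,M_q)$. Let $V'=V^n_{\min\{v(k),v(q)\}}$, which is a function of each of $V$ and $V^n_{v(q)}$. From (7)–(9),
$$\begin{aligned}
n(R_k+\sigma_l)&\lesssim H(V\mid M_q)\lesssim nD_k,\\
nR_k&\lesssim H(V\mid M_q,M_l)\lesssim nB_k,\\
nR_k&\lesssim H(V'\mid M_q,M_l)+H(V\mid V',M_q,M_l)\lesssim n(\sigma_k+A_k).
\end{aligned}$$

We also claim that $R_k+\sigma_l\le\sigma_k+C_k+O(1)$. If $T_k\subset T_l$, then $C_k=D_k$ and the first line suffices. Otherwise $T_l\subset T_k$, and $C_k=A_k+w(E_k\cap E_q\cap T_l)$. Expand
$$H(V\mid M_q)=H(V\mid V',M_q)+H(V'\mid M_k,M_q)+I(M_k;V'\mid M_q).$$
By (7), the first two terms are $\lesssim nA_k$ and $\lesssim n\,w(E_k\cap E_q\cap T_l)$, respectively. By (8), the third is $\lesssim n\sigma_k$. The claim follows.

Finally, (7) with $\mathcal U=\emptyset$ gives $n\sigma_k\lesssim H(M_k)\lesssim nR_k$. Thus $R_k^c=\min\{\sigma_k,R_k\}$ differs from $\sigma_k$ by $O(1)$, and this split has the required property. ∎

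**Lemma 2.** *If every relay function used by the code has at most $L$ pieces, then the table (5) is entrywise within $O(1)$ of a point of $\mathcal W(\log L)$.*

*Proof:* Let $L$ be finite, and let $J$ be the index of the piece containing $Y_0$.

*Comparing partitions:* At a fixed time, each pair $(J,V_j)$, $0\le j\le3$, partitions the $Y_0$-axis into intervals. This is where monotonicity is used. Each $F_i$, $1\le i\le 3$, partitions the axis into half-open intervals of a common length $\ell_i$, with $\ell_1\ge\ell_2\ge\ell_3$.

Call $(i,j)$ *long* if the interval of $(J,V_j)$ containing $Y_0$ has length at least $\ell_i$, and *short* otherwise. Let $\Omega$ consist of $G$, $\Theta$ and these twelve bits. Define $w^\omega$ by (5) under the conditional law given $\Omega=\omega$. Conditioning on twelve bits changes a mutual information by at most 12, so $|w_{ij}-\mathsf E w_{ij}^\Omega|\le12$.

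Fix $\omega$ and compute all entropies under this conditional law. An interval of $F_i$ meets at most two disjoint intervals of length at least $\ell_i$. An interval shorter than $\ell_i$ meets at most two intervals of $F_i$. Hence
$$H(J,V_j\mid F_i)\le1\ \text{ if $(i,j)$ is long},\qquad H(F_i\mid J,V_j)\le1\ \text{ if $(i,j)$ is short}. \tag{10}$$

*Decomposing the table:* Let
$$\rho_{ij}=I(F_i;V_j\mid F_{i-1},V_{j-1},J),\qquad r_{ij}=(\rho_{ij}-1)^+,\qquad s=w^\omega-r.$$
Let $p$ be the smallest $i$ for which $(i,0)$ is long, with $p=4$ if there is none. By (10) and the chain rule:

- for $i<p$, we have $\rho_{ij}\le H(F_i\mid J)\le1$;
- for $i\ge p$, we have $w^\omega_{ij}\ge\rho_{ij}-H(J\mid F_i)\ge\rho_{ij}-1$;
- for $i>p$, we have $w^\omega_{ij}\le\rho_{ij}+H(J\mid F_{i-1})\le\rho_{ij}+1$.

Thus $s\ge0$, $r_{ij}=0$ for $i<p$, and $s_{ij}\le2$ for $i>p$. Summing as in (6),
$$|s|\le |w^\omega|-|\rho|+9=H(V_3)-H(V_3\mid J)+9\le\log L+9.$$

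Next, let $i<i'$ and $j>j'$. If $(i,j')$ is long, then $\rho_{i'j'}\le H(V_{j'}\mid F_i)\le1$. If it is short, then $\rho_{ij}\le H(F_i\mid J,V_{j'})\le1$. In both cases $r_{ij}r_{i'j'}=0$.

*Power constraints:* We have $w^\omega(T_k)\le H(F_3\mid F_{u(k)-1})$, which is at most $\lceil a_k\rceil$ if $u(k)>1$. Also, $w^\omega(E_k)=H(V_{v(k)})$. Applying (1) to $F_3$ and $V_{v(k)}$ shows that $w^\omega$ violates (2) by at most
$$e(\omega)=c_1+\psi\big(2^{-2a_{(1)}}\mathsf E[Y_0^2\mid\omega]\big)+\psi\big(\mathsf E[X_0^2\mid\omega]/P_0\big)$$
for an absolute constant $c_1\ge9$. Lowering the entries of $s$ and $r$ by $e(\omega)$ therefore produces a $(\log L)$-table. By Jensen's inequality, $\mathsf Ee(\Omega)=O(1)$. The average of the lowered tables lies in the compact convex set $\mathcal W(\log L)$ and is within $O(1)$ of $w$.

For $L=\infty$, take $\Omega=(G,\Theta)$ and $r=0$, and use only the last step. ∎

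### A. Proof of Theorem 1

*Converse:* By Lemmas 1 and 2, achievable rates satisfy (4) up to $O(1)$ for some $w\in\mathcal W(\log L)$. Lowering the six split rates by a constant gives a point of $\mathcal R(\log L)$.

For achievability we use the following result from [1, proof of Lemma 1]. Fix the relay function and a pmf under which the pairs $(U_k,X_k)$ are independent given a time-sharing variable $Q$. Then the rates satisfying (4) lie in the closure of the achievable set when (3) is replaced by
$$\begin{aligned}
A_k&=I(X_k;Y_{q}\mid U_k,U_{l},X_{q},Q), & B_k&=I(X_k;Y_{q}\mid U_{l},X_{q},Q),\\
C_k&=I(X_k,U_{l};Y_{q}\mid U_k,X_{q},Q), & D_k&=I(X_k,U_{l};Y_{q}\mid X_{q},Q),
\end{aligned}\tag{11}$$
where $q=q(k)$ and $l=l(k)$. Our inputs will be finite, and real outputs are handled by the usual discretization [13, Ch. 3]. It suffices to show that, for every $w\in\mathcal W(\log L)$, the quantities (11) can be made at least as large as (3), up to $O(1)$.

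*Inputs:* By Carathéodory's theorem, $w$ is a mixture of ten $(\log L)$-tables. Let $Q=\mu\in[0:9]$ select one of them, say $s+r$. Each entry $\theta\ge9$ of $s$ or of $r$ is given a *field* of $m+2$ binary positions, where $m=\lfloor\theta\rfloor-8$. Smaller entries are dropped. There are at most 18 fields, and each has width at most $\theta-6$.

Starting from the most significant end of an integer, place the fields of $s$ in order of rows. Then place those of $r$ so that both rows and columns are nondecreasing, which property 3 allows. By property 2, the rows are nondecreasing throughout. Let $d_\mu$ be the total width and $d=\max_\mu d_\mu$. If $d=0$, the target rates are $O(1)$, so assume $d>0$.

User $k$ writes an independent uniform $m$-bit number into each field in $T_k$. Let $U_k$ consist of those of its numbers that lie in $E_{q(k)}$. The sum $S$ of the three resulting integers has no carries between fields. Each user transmits its integer, and the user with $u(k)=1$ adds the offset $\mu2^d$. Every user that transmits has $a_k\ge9$ and amplitude below $10\cdot2^{a_k-6}\le\sqrt{P_k}$.

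*Relay function:* The relay rounds $Y_0$ to an integer $y$. It clips $\lfloor y/2^d\rfloor$ to $[0:9]$ to obtain $\hat\mu$, and clips $y-\hat\mu2^d$ to $[0:2^{d_{\hat\mu}}-1]$. It sorts the fields of the latter integer by columns, keeping the fields of $r$ in their order. With $\pi$ denoting the result, it sends
$$X_0=\sqrt{P_0}\,(\hat\mu+2^{-d_{\hat\mu}}\pi)/10 .$$
This function does not depend on time and meets the power constraint.

The function increases when $\hat\mu$ does, and it is nondecreasing while $\hat\mu$ and the fields of $s$ stay constant. A table without fields of $s$ thus contributes no downward jump. Any other table contributes at most $2^{-6}L-1$. Hence there are at most $L$ pieces.

*Effect of the noise:* Let $Y_k^*$ consist of the fields of $S$ in $E_k$, and let $d_{\mu k}$ be their total width. We show that
$$H(Y_k^*\mid Y_{q(k)},Q)=O(1). \tag{12}$$
Fix $\mu$ with $d_{\mu k}>0$. Then $b_k\ge9$ and $d_{\mu k}\le b_k-6$, so $\Delta=\sqrt{P_0}\,2^{-d_{\mu k}}/10\ge\sqrt{N_{q(k)}}$. By (1), $\lfloor X_0/\Delta\rfloor$ has entropy $O(1)$ given $Y_{q(k)}$.

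Let $\zeta$ be $Z_0$ rounded to an integer. If $S+\zeta\in[0:2^{d_\mu}-1]$, then $\lfloor X_0/\Delta\rfloor$ reveals the fields of $S+\zeta$ in $E_k$. These determine $Y_k^*$ given $\zeta$ and one carry bit per field. Otherwise, $S$ takes one of at most $|\zeta|$ values determined by $\zeta$. Including one bit to distinguish the two cases, the missing information has entropy at most $H(\zeta)+1+18+\mathsf E\log(1+|\zeta|)=O(1)$. This proves (12).

*Rates:* By (12), each quantity in (11) is at least its value with $Y_k^*$ in place of $Y_q$, minus $O(1)$. Since $(X_k,U_l,X_q,Q)$ determines $Y_k^*$, that value is a conditional entropy of $Y_k^*$. The fields are conditionally independent, and a field containing an unknown $m$-bit number has entropy at least $m\ge\theta-9$. In the four cases, these fields are exactly those in the four sets of cells in (3). Each dropped entry is less than 9. Hence (11) is at least (3) minus $O(1)$. ∎

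### B. Proof of Corollary 1

Deleting $s$ turns a $\lambda$-table into a $0$-table and reduces each quantity in (3) by at most $\lambda$. Lowering the split rates by $\lambda$ shows that $\mathcal R(\lambda)$ exceeds $\mathcal R(0)$ by at most $2\lambda$.

For $0$-tables, the fields in Section III-A are already sorted by columns. Omit the offsets, and let the relay use the gain $\alpha_\mu=\sqrt{P_0}\,2^{-d_\mu-1}$ when $Q=\mu$. This meets its power constraint. Now $Y_k^*=\lfloor 2^{d_{\mu k}-d_\mu}S\rfloor$. If $d_{\mu k}>0$, then $2^{d_{\mu k}-d_\mu}Y_{q(k)}/\alpha_\mu$ equals $2^{d_{\mu k}-d_\mu}S$ plus noise of variance at most 2. Thus (12) follows from (1), and the rest of the proof is unchanged. ∎

## IV. GAUSSIAN MWRCs WITH UNEQUAL LINKS

We now evaluate $\mathcal R(\lambda)$ for two families. The region scales linearly with $(a_1,a_2,a_3,b_1,b_2,b_3,\lambda)$, so the constant in Theorem 1 becomes negligible as these parameters grow in proportion.

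### A. Reciprocal Channels

As in [1, Sec. IV], let $P_k/N_0=P_0/N_k$, that is, $b_k=a_{q(k)}$.

**Corollary 3.** *For a reciprocal channel with $a_1\ge a_2+a_3$ and $a_2\ge2a_3$, the region $\mathcal R(\lambda)$ consists of the nonnegative triples with*
$$R_2\le a_3,\qquad R_3\le a_3,\qquad R_1+R_2\le a_2,\qquad R_1+2R_2+R_3\le a_2+a_3+\lambda .$$

*Proof:* Here $u=(1,2,3)$ and $v=(2,1,3)$. From (4), $R_2\le B_2\le a_3$, $R_3\le B_3\le a_3$, and $R_1+R_2\le A_1+D_2=w(E_1)\le a_2$. Likewise, $R_1+2R_2+R_3$ is at most
$$\Phi=A_3+C_1+D_2+B_2=w(E_1)+w_{21}+2w_{31}+w_{33}.$$
Regrouping the terms gives three bounds:
$$\begin{aligned}
\Phi&\le w(E_1)+w(T_3)+(w_{21}+w_{31}),\\
\Phi&\le w(T_2)+w(E_2)+(w_{12}+w_{31}),\\
\Phi&\le 2w(E_2)+w(T_3)+(w_{12}+w_{22}).
\end{aligned}$$
In each line, the terms before the final pair add up to at most $a_2+a_3$. For a $\lambda$-table, $r$ vanishes on one of the three pairs: on the first if $r_{12}>0$, on the third if $r_{31}>0$, and on the second otherwise. Hence $\Phi\le a_2+a_3+\lambda$, and this extends to $\mathcal W(\lambda)$ by linearity.

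Conversely, given such a triple, let $x=(R_1+R_2+R_3-a_2)^+$ and $y=(x+R_2-a_3)^+$. Then $y\le x\le R_1$ and $y\le\lambda$. The entries
$$s_{12}=y,\quad r_{11}=x-y,\quad r_{21}=R_2,\quad r_{22}=R_1-x,\quad r_{33}=R_3$$
form a $\lambda$-table, and (4) holds with $(R_1^c,R_2^c,R_3^c)=(x-y,R_2,0)$. ∎

For $(a_1,a_2,a_3)=(3a,2a,a)$, the largest symmetric rate in $\mathcal C(L)$ is therefore
$$\min\Big\{a,\ \frac{3a+\log L}{4}\Big\}+O(1). \tag{13}$$
Asymptotically, monotone relays lose a quarter of the rate, and each doubling of $L$ recovers a quarter of a bit. For a bounded loss, a number of pieces of order $(P_1/N_0)^{1/6}$ is necessary and sufficient.

The assumption of restricted encoders cannot be dropped from (13). The reason is that the strongest user can act as a relay itself, an idea used for the 3-way channel in [14].

**Proposition 1.** *On the reciprocal channel with $(a_1,a_2,a_3)=(3a,2a,a)$, AF with a fixed gain achieves the symmetric rate $a-O(1)$ if user 1 may use its past received symbols.*

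*Proof:* Assume $a\ge9$. Use three fields of width $m+2$, where $m=\lfloor a\rfloor-8$, and the gain of Section III-B. In each channel use, user 3 writes a uniform $m$-bit number into the lowest field, and users 1 and 2 write theirs into the middle field. User 1 rounds $Y_1/\alpha$, subtracts its own number from the middle field, and reduces modulo $2^m$. It writes the result into the top field in the next channel use. Given the rounding error and one carry bit, this result determines the number of user 2.

As in Section III-B, users 1, 2 and 3 know the top three, two and one fields, respectively, up to entropy $O(1)$ per channel use. Given its own numbers, each user thus knows its desired numbers up to entropy $O(1)$ each. Treat $\beta+1$ channel uses carrying $\beta$ numbers per user as one use of a memoryless channel. Random coding over such blocks, with $\beta\to\infty$, achieves the rate $m-O(1)$. ∎

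### B. The Largest Loss of Monotone Relays

Now let $a_k=b_k$ and $a_1\ge a_2\ge a_3$, with $u=(1,2,3)$ and $v=(3,2,1)$. The table with nonzero entries $(w_{13},w_{22},w_{31})=(a_1-a_2,\,a_2-a_3,\,a_3)$ and the split $(R_1^c,R_2^c,R_3^c)=(0,0,a_3)$ show that
$$(a_1-a_2,\ a_2-a_3,\ a_3)\in\mathcal R(\infty). \tag{14}$$

**Corollary 4.** *If $a_k=b_k$ for all $k$, $a_2\le\epsilon a_1$ and $a_3\le\epsilon a_2$ with $\epsilon<1$, then every point of $\mathcal R(0)$ satisfies $\sum_kR_k/a_k\le1+4\epsilon$.*

*Proof:* It suffices to bound $\sum_kB_k/a_k$ for a $0$-table. Each summand is at most 1. Here $B_1=|w|$, $B_2=w_{21}+w_{22}+w_{31}+w_{32}$ and $B_3=w_{31}$.

If $w_{31}>0$, all mass lies in row 3 or column 1. Then $|w|\le2a_3$ and the sum is at most $1+4\epsilon$. If $w_{31}=0<B_2$, then $w_{13}=0$, so $|w|\le2a_2$ and the sum is at most $1+2\epsilon$. Otherwise only $B_1$ can be positive. ∎

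On these channels, monotone relays are essentially no better than time division, whereas the point (14) has $\sum_kR_k/a_k\ge3-2\epsilon$. The loss thus approaches a factor of three. Up to an additive constant it is never larger, since time division gives each user a third of its single-user rate.

The same family shows that the threshold in Corollary 2 cannot be lowered in general. Let $a_2=a_3<a_1$ and suppose that (14) lies in $\mathcal R(\lambda)$. By (4), $R_3\le w_{31}$ and $R_1+R_3\le A_3+D_1=|w|$. Every table in the mixture therefore has $w_{31}=a_3$ and $|w|=a_1$, and (2) forces $w_{13}=a_1-a_3$. If $r_{13}>0$, properties 2 and 3 would give $w_{31}=0$. Hence $\lambda\ge s_{13}=a_1-a_3$.

## V. DISCUSSION

Theorem 1 supplies a converse for the coding scheme of [1] on Gaussian channels. With suitable inputs and a suitable relay function, that scheme is optimal to within a constant for restricted encoders under every limit on the number of pieces. We have not optimized the constant, and the value given by our proofs is large. The theorem thus determines the generalized degrees of freedom exactly, but it does not rule out useful gains from monotone nonlinearities at moderate signal-to-noise ratios.

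The authors of [1] asked how much feedback can gain. Equation (13) and Proposition 1 show that the gain is unbounded for AF and for every fixed finite $L$. The tradeoff between $L$ and the rates with adaptive encoders and general channel parameters remains open. So does the case of more than three users, where each receiver faces several interferers.
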